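\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\im}{im}

\title{Smooth Exact Penalty Functions beyond Metric Subregularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The smooth penalty function of Huyer and Neumaier is known to be locally exact when the objective function is
Lipschitz continuous and the constraints are metrically subregular. We show that this is the endpoint $p = 1$ of a
scale of theorems indexed by the regularity $p \in [1, 2]$ of the objective function. For $p > 1$ metric subregularity
is replaced with a strictly weaker condition, which compares the constraint violation at a point with the cost of
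representing this point as an approximate barycentre of feasible points. In Hilbert spaces the new condition is also
necessary, and a refinement of it characterizes exactness for all objective functions with H\"older continuous
gradient. For $C^2$ constraints we derive exactness, and the absence of spurious local minimizers, from an index
condition that allows metric subregularity to fail. For nonlinear programs with no more active constraints than
variables, this index condition is necessary and sufficient for exactness to survive $C^2$-small perturbations of the
constraints.
\end{abstract}

\section{Introduction}

An exact penalty function turns a constrained optimization problem into a single problem from which the difficult
constraints have disappeared. The usual price is nonsmoothness. Huyer and Neumaier \cite{HN} (see also \cite{WMZ})
found that the nonsmoothness can be pushed to the boundary of the domain, if an extra variable controls the weight of
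the constraint violation. In the general form studied by Dolgopolik \cite{D1}, the problem is
$$
  \min f(x) \quad \text{subject to} \quad y_0 \in \Phi(x), \quad x \in A, \eqno{(\mathcal{P})}
$$
where $\Phi$ is a set-valued mapping. Let $\Omega = \Phi^{-1}(y_0) \cap A$ be the feasible set, and let
$\rho(x) = d(y_0, \Phi(x))$ be the constraint violation. The penalty function is defined for $x \in A$ and $\mu \ge 0$
by
\begin{equation} \label{Pen}
  F_{\lambda}(x, \mu) = \begin{cases}
    f(x) + \mu^{-\alpha} \phi(\rho(x)^2) + \lambda \beta(\mu), & \text{if } \mu > 0, \\
    f(x), & \text{if } \mu = 0, \ x \in \Omega, \\
    + \infty, & \text{if } \mu = 0, \ x \notin \Omega.
  \end{cases}
\end{equation}
We call it \textit{basic} if $\alpha = 1$ and $\phi(t) \equiv \beta(t) \equiv t$.

The main theorem of \cite{D1} (Theorem~3 there, extended in Theorem~5) concerns a local minimizer $x^*$ of
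$(\mathcal{P})$. It states that $(x^*, 0)$ is a local minimizer of $F_{\lambda}$ for large $\lambda$, provided $f$ is
Lipschitz continuous near $x^*$, the functions $\phi$ and $\beta$ grow fast enough at zero, and $\Phi$ is metrically
subregular:
\begin{equation} \label{MSR}
  \rho(x) \ge a \, d(x, \Omega) \quad \text{for all } x \in A \text{ near } x^*.
\end{equation}
Afterwards it was shown in \cite{D2} that the basic penalty function is exact precisely when the nonsmooth penalty
function $f + \kappa \rho$ is. General theories of linear and parametric penalty functions were developed in
\cite{D3, D4}, and global exactness was studied further in \cite{D5, D6, JPT}. To our knowledge, the constraint
qualifications used for local exactness in this line of work all come down to an estimate of $d(x, \Omega)$. When only
a H\"older estimate is available, it is compensated by a steeper, non-Lipschitz penalty term. The results known to us
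that avoid this loss for general smooth constraints assume either second order sufficient conditions \cite{HM} or
2-regular equality constraints \cite{AAI}.

For merely Lipschitz objective functions \eqref{MSR} cannot be weakened in the basic case, as
$f = - d(\cdot, \Omega)$ shows. But the function \eqref{Pen} was designed for smooth problems. Our goal is to find out
what the constraints must satisfy when $f$ is more regular. For each $p \in [1, 2]$ we introduce a constraint
qualification that guarantees exactness for all $p$-semiconcave objective functions, among them all functions of class
$C^{1, p - 1}$ (Theorem~\ref{ThmMain}). For $p = 1$ we recover the theorem of \cite{D1} together with its estimate of
the penalty parameter. For $p > 1$ the qualification is strictly weaker than \eqref{MSR}. In Hilbert spaces it is the
weakest possible one (Theorem~\ref{ThmNec}), and we also find the necessary and sufficient condition for the smaller
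class $C^{1, p - 1}$ (Theorem~\ref{ThmSmooth}). For $C^2$ constraints we then give a test in terms of the first two
derivatives at $x^*$ (Theorem~\ref{ThmIndex}). It contains the Mangasarian--Fromovitz condition used in \cite{HN} as
its vacuous case, and it characterizes stable exactness (Theorem~\ref{ThmStable}).

Section~\ref{SctnIdea} explains the idea on an example. The general theorems are proved in Section~\ref{SctnGeneral},
and Section~\ref{SctnIndex} is devoted to twice differentiable constraints.

\section{What Can Replace the Distance to the Feasible Set?}
\label{SctnIdea}

Consider the constraint $x_1^2 - x_2^2 = 0$ in $\mathbb{R}^2$, and let $x^* = 0$. At the point $(t, 0)$ the violation
is $t^2$, while the distance to $\Omega$ is $|t| / \sqrt{2}$. Thus \eqref{MSR} fails. Comparing $f(x)$ with the value of
$f$ at a nearest feasible point gives no more than $f(x^*) - f(x) \le C \sqrt{\rho(x)}$. For $\alpha = 1$ and
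$\phi(t) \equiv t$ this calls for a penalty term as steep as $\beta(\mu) = \mu^{1/3}$.

Let us use two feasible points instead of one. If $|x_1| > |x_2|$, then $x = t_+ z_+ + t_- z_-$, where
$z_{\pm} = (x_1, \pm |x_1|) \in \Omega$ and $t_{\pm} = (|x_1| \pm x_2) / (2 |x_1|)$. Moreover,
$$
  t_+ \| z_+ - x \|^2 + t_- \| z_- - x \|^2 = x_1^2 - x_2^2 = \rho(x).
$$
If $x^*$ is a local minimizer and $\nabla f$ is Lipschitz continuous, then near $x^*$
$$
  f(x^*) \le f(z_{\pm}) \le f(x) + \langle \nabla f(x), z_{\pm} - x \rangle + M \| z_{\pm} - x \|^2.
$$
When these inequalities are averaged with the weights $t_{\pm}$, the linear terms cancel, and we get
$f(x^*) - f(x) \le M \rho(x)$. The case $|x_2| > |x_1|$ is symmetric. As we shall see, this means that the basic
penalty function is exact. So an infeasible point need not be close to $\Omega$. It is enough for it to be surrounded by
$\Omega$.

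The use of curvature for exact penalization is an old idea in $0$--$1$ programming \cite{Rag}. In Euclidean space, the
least mean square deviation in a representation of $x$ as a convex combination of points of $\Omega$ is, up to a factor
and closure, the proximal hull of the indicator function of $\Omega$ \cite[Chapter~1]{RW}. Carlsson \cite{Carlsson}
showed that such hulls can replace nonconvex terms in least squares problems without moving the global minimizers. We
use a quantity of this kind in another role, as the lower bound for a given constraint violation.

\section{Exactness and Barycentric Subregularity}
\label{SctnGeneral}

Let $X$ be a real normed space, $Y$ a metric space, $A \subset X$, and
$f \colon X \to \mathbb{R} \cup \{ + \infty \}$. Let $\Phi \colon X \rightrightarrows Y$ have closed images, so that
$\Omega = \{ x \in A \mid \rho(x) = 0 \}$. We assume that $f$ is finite at some point of $\Omega$. Closed balls are
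denoted by $B(x, r)$.

Throughout, $\alpha > 0$, and the functions $\phi \colon [0, +\infty] \to [0, +\infty]$ and
$\beta \colon [0, +\infty) \to [0, +\infty]$ are non-decreasing, vanish at zero, and satisfy
\begin{equation} \label{Growth}
  \phi(t) \ge \phi_0 t^{\gamma}, \quad \beta(t) \ge \beta_0 t^{\sigma} \quad \forall t \in [0, t_0]
\end{equation}
with positive constants $\phi_0, \beta_0, \gamma, \sigma, t_0$. We say that $F_{\lambda}$ is of \textit{power type} if,
in addition, $\phi(t) = O(t^{\gamma})$ and $\beta(t) = O(t^{\sigma})$ as $t \to +0$. Put
$$
  \eta = \frac{\sigma}{\alpha + \sigma}, \qquad \theta = 2 \gamma \eta, \qquad
  \Lambda(\kappa) = \frac{1 - \eta}{\beta_0} \left( \frac{\eta}{\phi_0} \right)^{\frac{\eta}{1 - \eta}}
  \kappa^{\frac{1}{1 - \eta}}.
$$
If $\alpha = \gamma = \sigma = 1$, then $\theta = 1$ and $\Lambda(\kappa) = \kappa^2 / (4 \phi_0 \beta_0)$.

\begin{definition}
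The function $F_{\lambda}$ is \textit{exact} at a point $x^* \in \Omega$ with $f(x^*) < + \infty$, if $(x^*, 0)$ is a
local minimizer of $F_{\lambda}$ on $A \times [0, +\infty)$ for some $\lambda > 0$. The infimum of these $\lambda$ is
denoted by $\lambda(x^*)$. The function is \textit{globally exact}, if for some $\lambda > 0$ it attains its minimum on
$A \times [0, +\infty)$, and does so only at points with $\mu = 0$.
\end{definition}

We first eliminate the variable $\mu$. For the basic penalty function this step is due to Dolgopolik
\cite[Theorem~1]{D2}.

\begin{lemma} \label{LemRed}
Let $x^* \in \Omega$, and let the restriction of $f$ to $A$ be finite and continuous at $x^*$. If $\kappa > 0$ and
\begin{equation} \label{Calm}
  f(x^*) - f(x) \le \kappa \rho(x)^{\theta} \quad \text{for all } x \in A \text{ near } x^*,
\end{equation}
then $F_{\lambda}$ is exact at $x^*$ and $\lambda(x^*) \le \Lambda(\kappa)$. Conversely, if $F_{\lambda}$ is of power
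type and exact at $x^*$, then \eqref{Calm} holds for some $\kappa > 0$.
\end{lemma}

\begin{proof}
Let $\lambda = \Lambda(\kappa)$, let $x \in A$ be near $x^*$, and let $\mu \in [0, t_0]$. We claim that
$F_{\lambda}(x, \mu) \ge f(x^*)$. This is clear if $f(x) \ge f(x^*)$. Otherwise define $t > 0$ by
$\kappa t^{\theta} = f(x^*) - f(x)$. Then $t \le \rho(x)$ by \eqref{Calm}, and $t^2 \le t_0$ by continuity. In
particular, $F_{\lambda}(x, 0) = + \infty$. For $\mu > 0$ the monotonicity of $\phi$, the bounds \eqref{Growth} and the
weighted inequality of arithmetic and geometric means give
$$
  F_{\lambda}(x, \mu) - f(x) \ge \frac{\phi_0 t^{2 \gamma}}{\mu^{\alpha}} + \lambda \beta_0 \mu^{\sigma}
  \ge \left( \frac{\phi_0}{\eta} \right)^{\eta} \left( \frac{\lambda \beta_0}{1 - \eta} \right)^{1 - \eta} t^{\theta}
  = \kappa t^{\theta},
$$
since $\alpha \eta = \sigma (1 - \eta)$. This proves the claim.

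For the converse, substitute $\mu = \rho(x)^{2 \gamma / (\alpha + \sigma)}$ into $F_{\lambda}(x, \mu) \ge f(x^*)$. This
yields \eqref{Calm} for those $x \in A$ near $x^*$ for which $\rho(x)$ does not exceed a sufficiently small
$\varepsilon > 0$. For the remaining $x \in A$ near $x^*$ one has
$f(x^*) - f(x) \le 1 \le \varepsilon^{-\theta} \rho(x)^{\theta}$.
\end{proof}

Next we describe the objective functions (cf.~\cite{CS}) and the constraint qualification. Let $p \in [1, 2]$.

\begin{definition}
The function $f$ is \textit{$p$-semiconcave} near $x^*$ with constants $r > 0$, $L \ge 0$ and $M > 0$, if it is finite
on $A \cap B(x^*, r)$, and for every $x$ in this set there is $\xi \in X^*$ such that $\| \xi \| \le L$ and
\begin{equation} \label{SC}
  f(z) \le f(x) + \langle \xi, z - x \rangle + M \| z - x \|^p \quad \forall z \in A \cap B(x^*, r).
\end{equation}
\end{definition}

Every such function is Lipschitz continuous on $A \cap B(x^*, r)$. A function with Lipschitz constant $M$ is
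$1$-semiconcave with $L = 0$. For $p > 1$, a function whose derivative is H\"older continuous with exponent $p - 1$ near
$x^*$ is $p$-semiconcave with $\xi = f'(x)$. The class is closed under finite sums and finite minima.

By a \textit{mixture} of points of a set $Z$ we mean a finite family of points $z_i \in Z$ with weights $t_i \ge 0$,
$\sum_i t_i = 1$. Its barycentre is denoted by $\overline{z} = \sum_i t_i z_i$.

\begin{definition}
The \textit{barycentric distance} of order $p$ from $x$ to $\Omega$ is
$$
  b_p(x, \Omega) = \inf \max \Big\{ \| \overline{z} - x \|, \ \sum_i t_i \| z_i - x \|^p \Big\},
$$
where the infimum is taken over all mixtures of points of $\Omega$. The mapping $\Phi$ is (barycentrically)
\textit{$(p, \theta)$-subregular} at $x^* \in \Omega$ with constant $a > 0$, if
$$
  \rho(x)^{\theta} \ge a \, b_p(x, \Omega) \quad \text{for all } x \in A \text{ near } x^*.
$$
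\end{definition}

Since $\| z_i - x \| \ge d(x, \Omega)$, and mixtures of a single point are allowed, we have
\begin{equation} \label{Compare}
  d(x, \Omega)^p \le b_p(x, \Omega) \le \max\{ d(x, \Omega), d(x, \Omega)^p \}.
\end{equation}
Hence $b_1(x, \Omega) = d(x, \Omega)$, and $(1, 1)$-subregularity is exactly \eqref{MSR}. It implies
$(p, 1)$-subregularity for every $p$. The latter implies $(p, \theta)$-subregularity for all $\theta \le 1$, because
$a \, b_p(x, \Omega) \le 1$ near $x^*$.

\begin{theorem} \label{ThmMain}
Let $p \in [1, 2]$, let $f$ be $p$-semiconcave near $x^* \in \Omega$ with constants $r$, $L$ and $M$, and let $x^*$
minimize $f$ on $\Omega \cap B(x^*, r)$. If $\Phi$ is $(p, \theta)$-subregular at $x^*$ with constant $a$, then
$F_{\lambda}$ is exact at $x^*$, and
\begin{equation} \label{Param}
  \lambda(x^*) \le \Lambda\left( \frac{L + M_1}{a} \right), \quad \text{where} \quad
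  M_1 = M + 2 L \left( \frac{2}{r} \right)^{p - 1}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $x \in A \cap B(x^*, r / 2)$, and take $\xi$ from \eqref{SC}. We claim that
\begin{equation} \label{Key}
  f(x^*) - f(x) \le \langle \xi, z - x \rangle + M_1 \| z - x \|^p \quad \forall z \in \Omega.
\end{equation}
If $z \in B(x^*, r)$, this follows from \eqref{SC} and $f(x^*) \le f(z)$. Otherwise
$\| z - x \| \ge r / 2 \ge \| x^* - x \|$, and \eqref{SC} with $x^*$ in place of $z$ gives
$$
  f(x^*) - f(x) \le L \| z - x \| + M \| z - x \|^p
  \le \langle \xi, z - x \rangle + 2 L \| z - x \| + M \| z - x \|^p.
$$
Since $\| z - x \| \le (2 / r)^{p - 1} \| z - x \|^p$, we again obtain \eqref{Key}.

Averaging \eqref{Key} over a mixture of points of $\Omega$ yields
$$
  f(x^*) - f(x) \le L \| \overline{z} - x \| + M_1 \sum_i t_i \| z_i - x \|^p.
$$
Therefore $f(x^*) - f(x) \le (L + M_1) b_p(x, \Omega)$. Thus \eqref{Calm} holds with $\kappa = (L + M_1) / a$, and
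Lemma~\ref{LemRed} applies.
\end{proof}

\begin{remark}
(i) Let $p = 1$, $L = 0$ and $\alpha = \gamma = \sigma = 1$. Then $M$ is a Lipschitz constant of $f$, and
\eqref{Param} reads $\lambda(x^*) \le M^2 / (4 \phi_0 \beta_0 a^2)$. This is \cite[Theorem~3]{D1}. The inequality
$\theta \le 1$ means that $\sigma (2 \gamma - 1) \le \alpha$, so \cite[Theorem~5]{D1} is covered as well. Those
theorems are stated in metric spaces. Nothing is lost here, since a metric space embeds isometrically into a normed
space, and Theorem~\ref{ThmMain} involves the values of $f$ and $\Phi$ on $A$ only.

(ii) If $Y$ is a normed space, one may replace $\rho(x)$ in the basic penalty function with
$d(y_0 + \mu w, \Phi(x))$, $w \in Y$, as in \cite{HN}. The square of this quantity is at least
$\rho(x)^2 / 2 - \mu^2 \| w \|^2$. So the shifted function is bounded below by
$F_{(\lambda - \| w \|^2) / 2}(x, 2 \mu)$, and it is exact whenever the basic one is.
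\end{remark}

The first example shows that different values of $p$ give different conditions.

\begin{example} \label{ExScale}
Let $A = X = \mathbb{R}^2$, $\Phi(x) = \{ |x_1|^p - |x_2|^p \}$, $y_0 = 0$ and $x^* = 0$. If $u = |x_1| > s = |x_2|$,
then the mixture from Section~\ref{SctnIdea} has barycentre $x$, and
$$
  \sum_{\pm} t_{\pm} \| z_{\pm} - x \|^p = \frac{u + s}{2u} (u - s)^p + \frac{u - s}{2u} (u + s)^p
  \le 3 (u - s) u^{p - 1} \le 3 (u^p - s^p).
$$
By symmetry, $\Phi$ is $(p, 1)$-subregular at $0$ with $a = 1/3$. It is not $(q, 1)$-subregular for any
$q \in [1, p)$, as one sees from \eqref{Compare} at the points $(t, 0)$.
\end{example}

\begin{example}[complementarity constraints]
Let $u_i, v_i \in C^2(\mathbb{R}^n)$, $1 \le i \le l$. Put $A = \{ x \mid u_i(x) \ge 0, \ v_i(x) \ge 0 \ \forall i \}$,
$\Phi(x) = \{ \sum_i u_i(x) v_i(x) \}$ and $y_0 = 0$. Suppose that those of the functions $u_i, v_i$ which vanish at
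$x^* \in \Omega$ have linearly independent gradients there, and complete them to a $C^2$ coordinate system near $x^*$.

Given $x \in A$ near $x^*$, we change its coordinates at random, independently for each $i$. If only one of $u_i, v_i$
vanishes at $x^*$, then this coordinate is $O(u_i v_i)$, and we set it to zero. If both vanish at $x^*$, and
$u_i + v_i > 0$ at $x$, we replace $(u_i, v_i)$ with $(u_i + v_i, 0)$ or $(0, u_i + v_i)$, with probabilities
proportional to $u_i$ and $v_i$. This displacement has mean zero and mean square $2 u_i v_i$. All other coordinates are
kept.

The result is a mixture of feasible points whose mean displacement and mean square displacement are $O(\rho(x))$. By
Taylor's formula for the inverse coordinate map, the same holds in the original variables. Hence $\Phi$ is
$(2, 1)$-subregular at $x^*$, although \eqref{MSR} fails as soon as $u_i(x^*) = v_i(x^*) = 0$ for some $i$. So the basic
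penalty function is exact for every $f \in C^{1,1}$ that has a local minimum on $\Omega$ at $x^*$. Neither strict
complementarity nor a second order sufficient condition is needed (cf.~\cite{RalphWright}).
\end{example}

To prove that Theorem~\ref{ThmMain} is sharp, we need a standard consequence of the minimax theorem.

\begin{lemma} \label{LemDual}
Let $H$ be a Hilbert space, $Z \subset H$ a nonempty set, $g \colon Z \to \mathbb{R}$, $x \in H$, $R \ge 0$ and
$s \in \mathbb{R}$. If $\sum_i t_i g(z_i) + R \| \overline{z} - x \| \ge s$ for all mixtures of points of $Z$, then
there is $\xi \in B(0, R)$ such that $g(z) + \langle \xi, z - x \rangle \ge s$ for all $z \in Z$.
\end{lemma}

\begin{proof}
For fixed $z_1, \ldots, z_N \in Z$ the assumption says that
$$
  \min_t \max_{\| \xi \| \le R} \sum_i t_i \big( g(z_i) + \langle \xi, z_i - x \rangle \big) \ge s,
$$
where $t$ runs over the standard simplex. Here $\xi$ may be restricted to the span of the vectors $z_i - x$. By the
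finite dimensional minimax theorem, one $\xi \in B(0, R)$ satisfies the required inequality for all $z_i$. Thus the
weakly compact sets $\{ \xi \in B(0, R) \mid g(z) + \langle \xi, z - x \rangle \ge s \}$, $z \in Z$, have the finite
intersection property, and hence a common point.
\end{proof}

We also use the fact that in a Hilbert space the gradient of $\| \cdot \|^p$, $1 < p \le 2$, is H\"older continuous
with exponent $p - 1$.

\begin{theorem} \label{ThmNec}
Let $X$ be a Hilbert space, $p \in [1, 2]$, $x^* \in \Omega$, and let $F_{\lambda}$ be of power type. Then the
following statements are equivalent:
\begin{enumerate}
\item $F_{\lambda}$ is exact at $x^*$ for every $f$ that is $p$-semiconcave near $x^*$ and has a local minimum on
$\Omega$ at $x^*$;
\item $\Phi$ is $(p, \theta)$-subregular at $x^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
The second statement implies the first by Theorem~\ref{ThmMain}. Suppose that the second one fails. Then there are
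$x_j \in A \cap B(x^*, 1)$ such that $x_j \to x^*$ and $s_j := b_p(x_j, \Omega) > j \rho(x_j)^{\theta}$. By
\eqref{Compare}, $s_j \to 0$. Lemma~\ref{LemDual} with $Z = \Omega$, $g(z) = \| z - x_j \|^p$ and $R = 1$ provides
$\xi_j \in B(0, 1)$ for which the function
$$
  q_j(z) = - s_j + \langle \xi_j, z - x_j \rangle + \| z - x_j \|^p
$$
is nonnegative on $\Omega$. Put $f = \inf_j q_j$. This function is finite on $X$ and nonnegative on $\Omega$, and
$f(x^*) = 0$ because $q_j(x^*) \to 0$.

All $q_j$ are $p$-semiconcave near $x^*$ with $r = 1$ and the same constants $L$ and $M$. Given
$x \in A \cap B(x^*, 1)$, choose indices $j(n)$, not necessarily distinct, such that $q_{j(n)}(x) \to f(x)$ and the
corresponding vectors from \eqref{SC} converge weakly. Since $f \le q_{j(n)}$, in the limit we obtain \eqref{SC} for
$f$. Thus $f$ is $p$-semiconcave near $x^*$. However, $f(x^*) - f(x_j) \ge s_j > j \rho(x_j)^{\theta}$, so $F_{\lambda}$
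is not exact at $x^*$ by Lemma~\ref{LemRed}.
\end{proof}

The objective function in this proof need not be differentiable. For a smooth $f$, the vector $\xi$ in \eqref{Key} is
not only bounded but close to $\nabla f(x^*)$. It turns out that this is the only further information that can be used.

Let $X$ be a Hilbert space, $1 < p \le 2$, $x^* \in \Omega$ and $v \in X$. Denote by $\mathcal{C}_p(v)$ the set of
functions $f$ that have a $(p - 1)$-H\"older continuous gradient near $x^*$, satisfy $\nabla f(x^*) = v$, and have a
local minimum on $\Omega$ at $x^*$. For $M > 0$ put
$$
  D_{v, M}(x) = \inf \Big\{ \langle v, \overline{z} - x \rangle + M \| x - x^* \|^{p - 1} \| \overline{z} - x \|
  + M \sum_i t_i \| z_i - x \|^p \Big\},
$$
where the infimum is again taken over all mixtures of points of $\Omega$.

\begin{theorem} \label{ThmSmooth}
In this setting, let $F_{\lambda}$ be of power type and $\mathcal{C}_p(v) \ne \emptyset$. Then $F_{\lambda}$ is exact
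at $x^*$ for every $f \in \mathcal{C}_p(v)$ if and only if for each $M > 0$ there is $\kappa > 0$ such that
\begin{equation} \label{SmoothCQ}
  D_{v, M}(x) \le \kappa \rho(x)^{\theta} \quad \text{for all } x \in A \text{ near } x^*.
\end{equation}
\end{theorem}

\begin{proof}
Sufficiency. For $f \in \mathcal{C}_p(v)$ and $x \in A$ near $x^*$, inequality \eqref{Key} holds with
$\xi = \nabla f(x)$, and $\| \xi - v \| \le M_2 \| x - x^* \|^{p - 1}$ for a constant $M_2$. Averaging \eqref{Key} gives
$f(x^*) - f(x) \le D_{v, M}(x)$ with $M = \max\{ M_1, M_2 \}$. Now apply \eqref{SmoothCQ} and Lemma~\ref{LemRed}.

Necessity. We may assume that $x^* = 0$. Fix $f_0 \in \mathcal{C}_p(v)$ with $f_0(0) = 0$. Suppose that for some $M$
there are $x_j \in A$ such that $x_j \to 0$ and $s_j := D_{v, M}(x_j) > j \rho(x_j)^{\theta}$. By Lemma~\ref{LemRed},
it suffices to find $f \in \mathcal{C}_p(v)$ with $f(0) = 0$ and $f(x_j) \le - s_j$ for infinitely many $j$.

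Put $r_j = \| x_j \|$. The mixture consisting of the point $0$ shows that
\begin{equation} \label{UpperS}
  0 < s_j \le - \langle v, x_j \rangle + 2 M r_j^p,
\end{equation}
and, in particular, $r_j > 0$. If $f_0$ itself does not have the required property, we pass to a subsequence for which
$f_0(x_j) > - s_j$ and $r_{j + 1} < r_j / 4$ for all $j$. The balls $B_j = B(x_j, r_j / 2)$ are then pairwise disjoint.
We may also assume that they lie in an open ball $U$ about $0$ such that $\nabla f_0$ is H\"older continuous on $U$ and
$f_0 \ge 0$ on $\Omega \cap U$.

By Lemma~\ref{LemDual} there is $\xi_j$ with $\| \xi_j \| \le M r_j^{p - 1}$ for which
$$
  q_j(z) = - s_j + \langle v + \xi_j, z - x_j \rangle + M \| z - x_j \|^p \ge 0 \quad \forall z \in \Omega.
$$
Let $w_j = q_j - f_0$. Below, $C$ stands for various constants independent of $j$. By \eqref{UpperS},
$$
  0 > w_j(x_j) \ge \langle v, x_j \rangle - f_0(x_j) - 2 M r_j^p \ge - C r_j^p.
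$$
On $B_j$ we have $\| \nabla f_0 - v \| \le C r_j^{p - 1}$. Hence $\| \nabla w_j \| \le C r_j^{p - 1}$ and
$|w_j| \le C r_j^p$ on $B_j$. Moreover, $\nabla w_j$ is $(p - 1)$-H\"older continuous there with constant $C$.

Choose a $C^{\infty}$ function $\chi \colon \mathbb{R} \to [0, 1]$ with $\chi(0) = 1$ and $\chi = 0$ on
$[1/16, +\infty)$. Put $\chi_j(z) = \chi(\| z - x_j \|^2 / r_j^2)$, and extend $u_j = \chi_j w_j$ by zero outside $B_j$.
The first two derivatives of $\chi_j$ are bounded by $C / r_j$ and $C / r_j^2$. Therefore
$\| \nabla u_j \| \le C r_j^{p - 1}$, and for $z, z' \in B_j$
$$
  \| \nabla u_j(z) - \nabla u_j(z') \| \le C \| z - z' \|^{p - 1} + C r_j^{p - 2} \| z - z' \|
  \le C \| z - z' \|^{p - 1}.
$$
The resulting bound extends to all $z, z' \in X$, since the support of $u_j$ is at distance at least $r_j / 4$ from
$X \setminus B_j$.

The series $u = \sum_j u_j$ converges uniformly together with the series of gradients. At any given point at most one
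of its terms has a nonzero gradient, so $\nabla u$ is $(p - 1)$-H\"older continuous. Also $u(0) = 0$ and
$\nabla u(0) = 0$. The function $f = f_0 + u$ equals $(1 - \chi_j) f_0 + \chi_j q_j$ on $B_j$, and equals $f_0$ outside
these balls. Hence $f \ge 0$ on $\Omega \cap U$. Thus $f \in \mathcal{C}_p(v)$ and $f(x_j) = - s_j$ for all $j$.
\end{proof}

\begin{remark}
The criterion simplifies for equality constraints. Let $p = 2$, $\theta = 1$, $A = X$, $\Phi(x) = \{ G(x) \}$ and
$y_0 = 0$, where $G \colon X \to \mathbb{R}^m$ has a Lipschitz continuous derivative near $x^*$. Inequality
\eqref{Calm} forces $v \perp \ker G'(x^*)$, that is, $v + G'(x^*)^* y = 0$ for some multiplier $y$. Given such a $y$,
the map $f \mapsto f + \langle y, G \rangle$ is a bijection from $\mathcal{C}_2(v)$ onto $\mathcal{C}_2(0)$ that
preserves \eqref{Calm} up to the value of $\kappa$. Since $D_{0, M} = M D_{0, 1}$, exactness for all
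$f \in \mathcal{C}_2(v)$ is equivalent to the existence of a multiplier together with the single estimate
$D_{0, 1}(x) = O(\rho(x))$ near $x^*$. As $D_{0, 1}(x) \le 2 \| x - x^* \| d(x, \Omega)$, this estimate follows from the
error bound $\| x - x^* \| d(x, \Omega) = O(\rho(x))$ familiar from the theory of 2-regular mappings
(cf.~\cite{IS, AAI}).
\end{remark}

The usual compactness argument turns Theorem~\ref{ThmMain} into a global result, which contains
\cite[Theorem~4]{D1}.

\begin{corollary}
Let $A$ be compact, and let $f$ and $\rho$ be lower semicontinuous on $A$. Suppose that for every global minimizer $x^*$
of $(\mathcal{P})$ there is $p \in [1, 2]$ such that $f$ is $p$-semiconcave near $x^*$ and $\Phi$ is
$(p, \theta)$-subregular at $x^*$. Then $F_{\lambda}$ is globally exact.
\end{corollary}

\begin{proof}
The function $f$ is bounded below on $A$ and attains its minimum $f^*$ on the compact set $\Omega$. Suppose that for
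every $j \in \mathbb{N}$ there is $(x_j, \mu_j) \in A \times [0, +\infty)$ with $F_j(x_j, \mu_j) < f^*$. Then
$\mu_j > 0$, and the sequences $j \beta(\mu_j)$ and $\mu_j^{-\alpha} \phi(\rho(x_j)^2)$ are bounded. Hence $\mu_j \to 0$
and $\rho(x_j) \to 0$. By lower semicontinuity, any cluster point of $\{ x_j \}$ is a global minimizer of
$(\mathcal{P})$. Since $F_{\lambda}$ is non-decreasing in $\lambda$, this contradicts the exactness at that point given
by Theorem~\ref{ThmMain}. So $F_j \ge f^*$ for some $j$. For $\lambda > j$ the minimum of $F_{\lambda}$ equals $f^*$, and
it is attained only where $\mu = 0$.
\end{proof}

\section{Smooth Exact Penalty Functions for Abnormal Problems}
\label{SctnIndex}

We now look for a way to check $(2, 1)$-subregularity. Let $A = X$ be a normed space, let $K \subset \mathbb{R}^m$ be an
arbitrary closed set, and let $G \colon X \to \mathbb{R}^m$ be twice continuously Fr\'echet differentiable near a
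feasible point $x^*$ of the problem
\begin{equation} \label{Conic}
  \min f(x) \quad \text{subject to} \quad G(x) \in K.
\end{equation}
Here $\Phi(x) = G(x) - K$, $y_0 = 0$, and $\rho(x) = d(G(x), K)$ is measured in the Euclidean norm $|\cdot|$.

Recall that the limiting normal cone $N_K(u)$ at $u \in K$ consists of all limits of vectors $\tau_j (u_j - \pi_j)$,
where $\tau_j \ge 0$, $u_j \to u$, and $\pi_j$ is a point of $K$ nearest to $u_j$. It is closed, and for a convex cone
$K$ the cone $N_K(0)$ is the polar of $K$ \cite[Chapter~6]{RW}. An \textit{abnormal multiplier} is a nonzero
$y \in N_K(G(x^*))$ orthogonal to $\im G'(x^*)$. Put
$$
  Q_y(h) = \langle y, G''(x^*)[h, h] \rangle, \qquad k = m - \dim \im G'(x^*).
$$

\begin{definition}
The \textit{index condition} holds at $x^*$, if for every abnormal multiplier $y$ the form $Q_y$ is negative definite on
some $k$-dimensional subspace of $\ker G'(x^*)$.
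\end{definition}

For a nonlinear program, with inactive inequalities left out of $G$, the Mangasarian--Fromovitz condition says that
there are no abnormal multipliers at all. For $K = \{ 0 \}$ the index condition is the second order sufficient
condition for local openness in \cite[Chapter~20]{AS}. It is close to Arutyunov's 2-normality \cite{Arutyunov}, and the
passage to a limiting subspace in the next proof follows his derivation of second order necessary conditions. The
nearest result on optimal values that we know is due to Agrachev and Lee \cite{AL}, who used an index argument to prove
Lipschitz continuity of certain optimal control costs in the presence of abnormal minimizers.

\begin{lemma} \label{LemIndex}
Let the index condition hold at $x^*$. Then there are a finite dimensional subspace $E \subset X$ with a Euclidean norm
$|\cdot| \ge \| \cdot \|$, and a number $c > 0$, with the following property. If $x \in B(x^*, c)$, $\xi \in E$,
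$|\xi| \le c$, and $h = 0$ is a local minimizer of $\rho(x + h) + \langle \xi, h \rangle + c |h|^2$ on $E$, then
$x \in \Omega$.
\end{lemma}

\begin{proof}
The set of unit abnormal multipliers is compact, and negative definiteness of $Q_y$ on a fixed finite dimensional
subspace is an open condition on $y$. So finitely many $k$-dimensional subspaces of $\ker G'(x^*)$ serve all abnormal
multipliers. Let $E$ be a finite dimensional subspace that contains them and satisfies $G'(x^*) E = \im G'(x^*)$. Equip
it with any Euclidean norm $|\cdot| \ge \| \cdot \|$.

Suppose that the property fails for $c = 1 / j$ at a point $x_j \notin \Omega$, for all large $j$. Let $\pi_j$ be a
point of $K$ nearest to $G(x_j)$, and put $y_j = (G(x_j) - \pi_j) / \rho(x_j)$. Passing to a subsequence, we may assume
that $y_j \to y$, where $y \in N_K(G(x^*))$ and $|y| = 1$.

The function $\psi_j(h) = |G(x_j + h) - \pi_j|$, $h \in E$, is of class $C^2$ near zero. It majorizes $\rho(x_j + h)$,
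with equality at $h = 0$. Hence $h = 0$ remains a local minimizer when $\rho(x_j + h)$ is replaced with $\psi_j(h)$, and
for all $h \in E$
$$
  |\psi_j'(0) h| \le |h| / j, \qquad \psi_j''(0)[h, h] \ge - 2 |h|^2 / j.
$$
Here $\psi_j'(0) h = \langle y_j, G'(x_j) h \rangle$, so in the limit $y$ is orthogonal to
$G'(x^*) E = \im G'(x^*)$. Thus $y$ is an abnormal multiplier. Next,
$$
  \psi_j''(0)[h, h] = \langle y_j, G''(x_j)[h, h] \rangle
  + \frac{|G'(x_j) h|^2 - \langle y_j, G'(x_j) h \rangle^2}{\rho(x_j)}.
$$
The last term vanishes on the subspace $S_j = \{ h \in E \mid G'(x_j) h \in \mathbb{R} y_j \}$, whose codimension in $E$
is at most $m - 1$. Along a subsequence the $S_j$ have the same dimension and converge to a subspace $S$. For $h \in S$
we get $Q_y(h) \ge 0$ and $G'(x^*) h \in \mathbb{R} y$. Since $y \perp \im G'(x^*)$, the latter means that
$G'(x^*) h = 0$.

So $S$ lies in $E \cap \ker G'(x^*)$, which has codimension $m - k$ in $E$. The codimension of $S$ in
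$E \cap \ker G'(x^*)$ is therefore at most $k - 1$. Hence $S$ contains a nonzero vector of a $k$-dimensional subspace on
which $Q_y$ is negative definite. This is a contradiction.
\end{proof}

\begin{theorem} \label{ThmIndex}
Let the index condition hold at $x^*$, and let $f$ be $2$-semiconcave near $x^*$ (for instance, $f \in C^{1,1}$). Then
there are a neighbourhood $U$ of $x^*$ and $\lambda_0 > 0$ such that:
\begin{enumerate}
\item $\Phi$ is $(2, 1)$-subregular at every point of $\Omega \cap U$;
\item if $\sigma (2 \gamma - 1) \le \alpha$, then $F_{\lambda}$ is exact at every local minimizer of \eqref{Conic} that
lies in $U$;
\item if $F_{\lambda}$ is basic, $\lambda \ge \lambda_0$, and $(x, \mu)$ with $x \in U$ is a local minimizer of
$F_{\lambda}$, then $\mu = 0$ and $x$ is a local minimizer of \eqref{Conic}.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $E$ and $c$ from Lemma~\ref{LemIndex}. The property stated there persists when $c$ is decreased, so we may assume
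that $c \le 1$ and that $\rho$ is continuous on $B(x^*, c)$. Put $a = c^2 / 8$.

Fix $x \in B(x^*, c / 2)$ with $\rho(x) < c^3 / 16$, and let $Z = \{ u \in E \mid x + u \in \Omega \}$. For $\xi \in E$
with $|\xi| \le a$, let $u_{\xi}$ minimize
$$
  J(u) = \rho(x + u) + \langle \xi, u \rangle + \frac{c}{2} |u|^2
$$
on the ball $\{ u \in E \mid |u| \le c / 2 \}$. On the boundary of this ball
$J \ge - a c / 2 + c^3 / 8 = c^3 / 16 > J(0)$. Hence $u_{\xi}$ is an interior point, and $h = 0$ is a local minimizer of
$\rho(x + u_{\xi} + h) + \langle \xi + c u_{\xi}, h \rangle + c |h|^2$. Since $|\xi + c u_{\xi}| \le c$ and
$x + u_{\xi} \in B(x^*, c)$, Lemma~\ref{LemIndex} shows that $u_{\xi} \in Z$. Now $J(u_{\xi}) \le J(0)$ becomes
\begin{equation} \label{Xi}
  \langle \xi, u_{\xi} \rangle + \frac{c}{2} |u_{\xi}|^2 \le \rho(x).
\end{equation}

Let $s$ be the infimum of $a |\overline{u}| + \frac{c}{2} \sum_i t_i |u_i|^2$ over all mixtures of points $u_i \in Z$.
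By Lemma~\ref{LemDual} there is $\xi \in E$ with $|\xi| \le a$ such that
$\langle \xi, u \rangle + \frac{c}{2} |u|^2 \ge s$ on $Z$. So $s \le \rho(x)$ by \eqref{Xi}. On the other hand,
$s \ge a \, b_2(x, \Omega)$, because $c / 2 \ge a$ and $|\cdot| \ge \| \cdot \|$. Thus
$\rho(x) \ge a \, b_2(x, \Omega)$ on a neighbourhood of $x^*$, which proves the first statement. The second one follows
from Theorem~\ref{ThmMain}, since $\theta \le 1$.

For the third statement, let $r$, $L$ and $M$ be the constants of $f$. Choose $U$ inside the open ball of radius
$\min\{ c, r \}$ about $x^*$, and define $\lambda_0$ by $2 c \sqrt{\lambda_0} = \max\{ L, M \}$. Suppose that $\mu > 0$.
Minimality in $\mu$ gives $\rho(x) = \mu \sqrt{\lambda} > 0$. For $z$ near $x$ we have
$$
  F_{\lambda}\big( z, \rho(z) / \sqrt{\lambda} \big) = f(z) + 2 \sqrt{\lambda} \, \rho(z),
$$
so by the continuity of $\rho$ the point $x$ is a local minimizer of the right-hand side. With $\xi$ from \eqref{SC},
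the point $h = 0$ is then a local minimizer on $E$ of
$$
  \rho(x + h) + \frac{\langle \xi, h \rangle + M |h|^2}{2 \sqrt{\lambda}}.
$$
As $|\langle \xi, h \rangle| \le L |h|$ and $\lambda \ge \lambda_0$, Lemma~\ref{LemIndex} yields $\rho(x) = 0$, a
contradiction. Hence $\mu = 0$. Since $F_{\lambda}(x, \cdot)$ is finite on $(0, +\infty)$, local minimality implies that
$F_{\lambda}(x, 0)$ is finite, that is, $x \in \Omega$. Finally, $F_{\lambda}(\cdot, 0) = f$ on $\Omega$, so $x$ is a
local minimizer of \eqref{Conic}.
\end{proof}

\begin{example}
Let $m = 1$ and $G(x^*) = 0$. For the inequality $G(x) \le 0$ the index condition holds unless $G'(x^*) = 0$ and
$G''(x^*)$ is positive semidefinite. For the equation $G(x) = 0$ it holds unless $G'(x^*) = 0$ and $G''(x^*)$ is
semidefinite. Thus Theorem~\ref{ThmIndex} applies to the equation $x_1^2 - x_2^2 + x_3^3 = 0$ at the origin of
$\mathbb{R}^3$. This constraint is not metrically subregular, as the points $(t, 0, 0)$ show. It is not 2-regular
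either, since $G'(0) = 0$ and $G''(0)[h, \cdot] = 0$ for $h = (0, 0, 1)$.
\end{example}

\begin{example}
Consider the control system $\dot{q} = \sum_{i = 1}^l u_i V_i(q)$, $q(0) = q_0$, with smooth vector fields $V_i$ on
$\mathbb{R}^m$ and controls in $X = L^2([0, 1]; \mathbb{R}^l)$. Impose the terminal constraint $G(u) = q(1) - q_1 = 0$,
and let $u^*$ be an essentially bounded feasible control. By the Goh condition \cite[Chapter~20]{AS}, if $y$ is an
abnormal multiplier and $Q_y$ has finite negative index on $\ker G'(u^*)$, then $y$ is orthogonal to all vectors
$V_i(q_1)$ and $[V_i, V_j](q_1)$. So if these vectors span $\mathbb{R}^m$, the index condition holds at $u^*$. The basic
penalty function is then exact for every $C^{1,1}$ cost functional for which $u^*$ is locally optimal, even when the
linearized system is not controllable (cf.~\cite{AL}).
\end{example}

We finish by showing that the dimension $k$ in the index condition cannot be lowered. Call a property of the
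constraints \textit{stable}, if it holds for every $C^2$ mapping $\widetilde{G}$ with $\widetilde{G}(x^*) = G(x^*)$
whose first and second derivatives at $x^*$ are sufficiently close to those of $G$. The next theorem covers, in
particular, all nonlinear programs in $\mathbb{R}^n$ with at most $n$ active constraints.

\begin{theorem} \label{ThmStable}
Let $X = \mathbb{R}^n$ with $n \ge m$, let $K$ be a closed convex cone containing no line, and let $G(x^*) = 0$. For the
basic penalty function the following statements are equivalent:
\begin{enumerate}
\item the index condition holds at $x^*$;
\item exactness at $x^*$ for all $2$-semiconcave objective functions with a constrained local minimum at $x^*$ is
stable;
\item exactness at $x^*$ for all linear objective functions with a constrained local minimum at $x^*$ is stable.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $x^* = 0$.

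$1 \Rightarrow 2$. By Theorem~\ref{ThmIndex} it suffices to show that the index condition is stable. Suppose that it
fails for mappings $G_j$ with $G_j(0) = 0$, $G_j'(0) \to G'(0)$ and $G_j''(0) \to G''(0)$. Let
$k_j = m - \dim \im G_j'(0)$. For some unit abnormal multiplier $y_j$ of $G_j$, the corresponding form has at most
$k_j - 1$ negative eigenvalues on $\ker G_j'(0)$. So it is nonnegative on a subspace $S_j \subset \ker G_j'(0)$ whose
codimension in $\mathbb{R}^n$ is at most $(m - k_j) + (k_j - 1) = m - 1$. Passing to the limit along a subsequence, we
obtain an abnormal multiplier $y$ of $G$ and a subspace $S \subset \ker G'(0)$ of codimension at most $m - 1$ in
$\mathbb{R}^n$ on which $Q_y \ge 0$. The codimension of $S$ in $\ker G'(0)$ is at most $k - 1$, which contradicts the
index condition.

The implication $2 \Rightarrow 3$ is obvious.

$3 \Rightarrow 1$. Let the index condition fail for a unit abnormal multiplier $y$. Write
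$\ker G'(0) = N \oplus T$ as an orthogonal sum, where $Q_y$ is negative definite on $N$ and nonnegative on $T$. Then
$\dim N \le k - 1$. Since $\dim \ker G'(0) = n - m + k \ge k$, the subspace $T$ contains a unit vector $e$.

The subspace $W = (\im G'(0))^{\perp} \cap y^{\perp}$ has dimension $k - 1$. Choose a linear map
$P \colon \mathbb{R}^n \to W$ with kernel $N^{\perp}$, and for $\varepsilon > 0$ put
$$
  \widetilde{G}(x) = G(x) + \varepsilon \big( P x + |x|^2 y \big), \qquad
  \Gamma = \widetilde{G}'(0) = G'(0) + \varepsilon P.
$$
The ranges of $G'(0)$ and $P$ are orthogonal to each other and to $y$. Therefore $\ker \Gamma = T$, and
$$
  \langle y, \widetilde{G}(x) \rangle = \tfrac{1}{2} Q_y(x) + \varepsilon |x|^2 + o(|x|^2).
$$
If $\widetilde{G}(x) \in K$, then the left-hand side is nonpositive, because $y$ lies in the polar of $K$. Hence, for
any sequence of nonzero points $x_j \to 0$ with $\widetilde{G}(x_j) \in K$, all cluster points of $x_j / |x_j|$ belong
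to the compact set
$$
  H = \big\{ h \in \mathbb{R}^n \mid |h| = 1, \ \Gamma h \in K, \ Q_y(h) \le - 2 \varepsilon \big\}.
$$
This set does not meet $T$, so $\Gamma h \ne 0$ on $H$. As $K$ contains no line, there is $\ell \in \mathbb{R}^m$ with
$\langle \ell, u \rangle > 0$ for all nonzero $u \in K$. By compactness, there is $\delta > 0$ such that
$\langle \ell, \Gamma h \rangle \ge 2 \delta$ for all $h \in H$.

Consider the linear function $f(x) = \langle \ell, \Gamma x \rangle - \delta \langle e, x \rangle$. We have
$f \ge \delta$ on $H$, so $0$ is a local minimizer of $f$ on $\widetilde{G}^{-1}(K)$. However, $f(t e) = - \delta t$,
while $d(\widetilde{G}(t e), K) \le |\widetilde{G}(t e)| = O(t^2)$. By Lemma~\ref{LemRed} the basic penalty function of
the perturbed problem is not exact at $0$. Since $\varepsilon > 0$ is arbitrary, the third statement fails.
\end{proof}

\end{document}
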